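\documentclass{article}

\usepackage{amsmath,amsfonts,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage[letterpaper,margin=1.5in]{geometry}

\newtheorem{example}{Example}
\newtheorem{theorem}[example]{Theorem}
\newtheorem{proposition}[example]{Proposition}
\newtheorem{definition}[example]{Definition}
\newtheorem{assu}[example]{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Eall}{\mathcal{E}_\text{all}}
\newcommand{\Etr}{\mathcal{E}_\text{tr}}

\title{Invariant Risk Minimization by Counting Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section{Introduction}

A predictor is only as reliable as the correlations it uses.
Imagine estimating blood pressure from the records of several hospitals.
Both the diet of a patient and the dose of medication prescribed to them are informative.
But the dose reflects local prescribing habits, and a rule that depends on it may fail at the next hospital.
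Following the invariance approach to causal inference \cite{peters}, Invariant Risk Minimization (IRM) \cite{irm} tries to exclude such rules by asking for features on which all the hospitals would fit the same regression.
How many hospitals must agree before we can trust the result?

The main theorem of Arjovsky, Bottou, Gulrajani and Lopez-Paz answers this question for linear models.
With $d$ inputs and a representation of rank $r$, more than $d-r+d/r$ environments in \emph{linear general position} force IRM to return the causal predictor \cite[Theorem 9]{irm}, and almost all environments are in such a position \cite[Theorem 10]{irm}.
The first half takes a few lines, because general position is the hypothesis that no other solution exists, rewritten by rank--nullity.
The difficulty lies in the second half.
Its proof introduces the manifolds of matrices of fixed rank, quotes their codimension, shows that a certain derivative is surjective, and calls on Thom's transversality theorem.

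\paragraph{Contributions}
We prove both halves without any of these four steps.
We keep the short rank--nullity deduction of \cite{irm}, and replace the rest by one observation:
\begin{center}
\emph{From a wrong solution one can recompute a column of every covariance matrix,\\
and a wrong solution takes fewer numbers to write down than those columns.}
\end{center}
The proof consists of a row reduction, a division, and the fact that a smooth map from a space of lower dimension has an image of measure zero.
The same count lowers the number of environments needed for recovery to $d-r+2$, which is optimal.
Thus $d+1$ environments suffice for all ranks at once, where \cite{irm} needs $2d$.

Section~\ref{sec:setting} describes the model and earlier proofs.
Section~\ref{sec:counting} states the theorem, and resolves an ambiguity in its original wording.
Section~\ref{sec:outlook} discusses its limits.
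Appendix~\ref{app:main} contains the entire proof of the theorem.

\section{Three routes to general position}
\label{sec:setting}

We work in the model of \cite[Theorem 9]{irm}.
In every environment $e\in\Eall$,
\begin{align*}
Y^e &= Z_1^e\cdot\gamma+\epsilon^e, \qquad Z_1^e\perp\epsilon^e, \qquad \EE[\epsilon^e]=0,\\
X^e &= S(Z_1^e,Z_2^e)=S_1Z_1^e+S_2Z_2^e\in\RR^d,
\end{align*}
where the matrix $S$ admits a matrix $\tilde S$ with $\tilde S S(z_1,z_2)=z_1$ for all $z_1,z_2$.
All variables have finite second moments, and $Z_2^e$ may depend on $Z_1^e$ and $\epsilon^e$ in any way.
We observe $m$ training environments $\Etr\subseteq\Eall$, and use the squared loss.
Write
\[
\beta=\tilde S^\top\gamma,\qquad
\Sigma_e=\EE[X^e{X^e}^\top],\qquad
\rho_e=\EE[X^e\epsilon^e].
\]
We call $\beta$ the \emph{causal predictor}, since $Y^e=\beta^\top X^e+\epsilon^e$, and we refer to the $\Sigma_e$ as covariances even when $X^e$ is not centered.
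Here is a variant of the running example of \cite{irm}.

\begin{example}\label{ex}
Let $X=(Z_1,Z_2)$, where
\[
Z_1\leftarrow\sigma N_1,\qquad Y\leftarrow Z_1+\epsilon,\qquad Z_2\leftarrow t\epsilon+N_2,
\]
and $N_1,N_2,\epsilon$ are independent standard Gaussians.
Each environment chooses $\sigma>0$ and $t\in\RR$.
\end{example}

The causal predictor is $\beta=(1,0)$.
Least squares on both inputs returns $(1,t/(1+t^2))$, which changes with the environment.
Least squares on $Z_1$ alone does not.

\begin{definition}[{\cite[Definition 3]{irm}; see also \cite{kamath}}]\label{def}
A representation $\Psi$ \emph{elicits} the predictor $f$ across $\mathcal E$ if $f=g\circ\Psi$ for a classifier $g$ that minimizes the risk on top of $\Psi$ in each $e\in\mathcal E$.
A predictor is \emph{invariant} across $\mathcal E$ if some representation elicits it.
\end{definition}

A vector $w$ is an optimal linear classifier on top of a matrix $\Phi$ in environment $e$ exactly when it solves the normal equations
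\begin{equation}\label{eq:normal}
\Phi\,\Sigma_e\Phi^\top w=\Phi\,\EE[X^eY^e].
\end{equation}
As $\EE[X^eY^e]=\Sigma_e\beta+\rho_e$, these are the same as
\begin{equation}\label{eq:error}
\Phi(\Sigma_e x-\rho_e)=0,
\end{equation}
where $x=\Phi^\top w-\beta$ is the error of our predictor.
The following assumption is designed to exclude $x\neq0$.

\begin{assu}[{\cite[Assumption 8]{irm}}]\label{a:lgp}
The training environments are in \emph{linear general position of degree $r$} if $m>d-r+d/r$ and, for each $x\neq0$, the vectors $\Sigma_ex-\rho_e$, $e\in\Etr$, span a space of dimension greater than $d-r$.
\end{assu}

For one fixed $x$, this condition clearly holds for almost all covariances.
The problem is to handle uncountably many $x$ together.
We know of three lines of work that bear on it.

First, one can use differential topology, as in the original proof.
Wald et al.\ \cite{wald} adapt that transversality argument to calibration, and other authors quote its conclusion \cite{ahuja}.
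We know of no other proof of the full statement.

Second, one can specialize the model.
Rosenfeld, Ravikumar and Risteski \cite{rosenfeld} give a simpler analysis of IRM, with matching upper and lower bounds, for classifying Gaussians whose latent blocks are isotropic.
This does not cover regression with arbitrary covariances.

Third, one can use algebraic geometry.
When $r=1$ and all $\rho_e=0$, the span condition says that the $\Sigma_e$ do phase retrieval \cite[Theorem 2.1]{wangxu}.
Wang and Xu prove that $2d-1$ generic matrices do so by bounding dimensions of varieties, and Huang and Xu \cite{huangxu} study an affine version.
Counting the parameters of a counterexample is a classical method, used in that field since Balan, Casazza and Edidin \cite{bce}.

Our proof is also a count, and for general position it ends in the same inequality as \cite{irm}.
The simplification is that the exceptional covariances can be written down by a formula, so no theory of intersections or of dimension is needed.

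\section{Invariance by counting}
\label{sec:counting}

\subsection{Erasing one column}

Take $d=2$, $r=1$ and $m=4$, so that the covariances have twelve free entries.
Suppose that general position fails: for some $x\neq0$, the four vectors $\Sigma_ex-\rho_e$ lie on a line through the origin.
Record $x$, the slope of the line, and the position of each vector along it.
These seven numbers tell us every product $\Sigma_ex$.
If, say, $x_1\neq0$, this product and the entry $(\Sigma_e)_{22}$ determine the rest of $\Sigma_e$.
So eleven numbers smoothly determine twelve, which can happen only on a set of measure zero.

When $x$ is the error of an IRM solution there is a further saving.
The predictor $x+\beta$ is then orthogonal to the line, so $x$ costs one number instead of two.
In general it costs $r$ instead of $d$.

\subsection{Stating the theorem}

Below, ``almost every'' refers to Lebesgue measure on $m$-tuples of symmetric matrices, and hence also to its restriction to positive semi-definite tuples.
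Parts (a) and (b) are Theorems 9 and 10 of \cite{irm}.
Part (c) uses the saving above, and to our knowledge is new.

\begin{theorem}\label{thm:main}
Consider the model of Section~\ref{sec:setting}, and let $1\le r\le d$.
\begin{enumerate}
\item[(a)] Suppose that $\Etr$ is in linear general position of degree $r$.
Let $\Phi\in\RR^{d\times d}$ have rank $r$, and let $w\in\RR^d$.
If \eqref{eq:normal} holds for all $e\in\Etr$, then $\Phi^\top w=\beta$, and this predictor is invariant across $\Eall$.
Conversely, if $\Phi$ elicits $\Phi^\top w$ across $\Eall$, then \eqref{eq:normal} holds for all $e\in\Etr$.
\item[(b)] Fix any $(\rho_e)_{e\in\Etr}$.
If $m>d-r+d/r$, then linear general position of degree $r$ holds for almost every $(\Sigma_e)_{e\in\Etr}$.
\item[(c)] Fix any $\beta$ and $(\rho_e)_{e\in\Etr}$.
If $m>d-r+1$, then for almost every $(\Sigma_e)_{e\in\Etr}$ the conclusions of (a) hold for all $\Phi$ of rank $r$ and all $w$, with or without linear general position.
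\end{enumerate}
\end{theorem}

As in \cite{irm}, the data need not be Gaussian, the latent variables may be scrambled, and the $\rho_e$ need not be generic.
Proposition~\ref{prop:sharp} shows that the threshold in (c) cannot be lowered.

The gain in (c) is largest for $r=1$, the case behind the practical objective IRMv1 of \cite{irm}.
Its penalty vanishes at a linear predictor $v$ when $v^\top(\Sigma_ev-\EE[X^eY^e])=0$ for all $e\in\Etr$.
For $v\ne0$ this is \eqref{eq:normal} with $\Phi=vv^\top/\|v\|^2$ and $w=v$.
So, for almost every choice of $d+1$ covariances, the penalty vanishes only at $0$ and $\beta$.

\subsection{Distinguishing predictors from representations}
\label{sec:reading}

The conclusion of \cite[Theorem 9]{irm} can be read in two ways.
The first is that the \emph{predictor} $\Phi^\top w$ is invariant across $\Eall$.
This is how the authors explain their theorem, it is what their proof establishes, and it is what we state above.

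The second is that the \emph{same representation} $\Phi$ continues to elicit this predictor across $\Eall$.
That is false without a further hypothesis.
In Example~\ref{ex}, train on $(\sigma,t)=(1,0)$ and $(2,0)$.
Both $\Sigma_e$ are invertible and both $\rho_e$ vanish, so general position of degree $2$ holds.
The pair $\Phi=I$, $w=(1,0)$ solves \eqref{eq:normal} in both environments.
Yet when $t=1$, the optimal classifier on top of $\Phi$ is $(1,1/2)$.

Here training never revealed that $Z_2$ could be correlated with the noise.
Proposition~\ref{prop:rep} shows that the second reading holds too, as an equivalence, once the $\rho_e$ are generic.

\section{A closing conversation}
\label{sec:outlook}

\noindent[\,\emph{Two students are cleaning the blackboard after a reading group.}\,]

\begin{description}
\item[\normalfont\textsc{Theo}:] Where did transversality go?
\item[\normalfont\textsc{Nora}:] You need it if you fix the covariances and look for $\Phi$ and $x$, because then the equations are nonlinear.
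In the covariances they are linear, and we can just solve them.
\item[\normalfont\textsc{Theo}:] So $d+1$ hospitals are always enough?
\item[\normalfont\textsc{Nora}:] For almost all covariances.
If your hospitals differ in only one parameter, or if $S$ is not onto, your covariances already lie in a null set, and you must check that family separately.
The original theorem has the same limitation.
\item[\normalfont\textsc{Theo}:] And if I only have estimates of the covariances?
\item[\normalfont\textsc{Nora}:] Then you want to know how far they are from the exceptional set.
The count does not tell you that.
\end{description}

\appendix

\section{Two complements}

Neither of these results is used in the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:rep}
In the setting of Theorem~\ref{thm:main}(a), or of Theorem~\ref{thm:main}(c) outside its null set, suppose that the training vectors $\rho_e$ span a space of dimension $\min(m,\mathrm{rank}\,S_2)$.
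Then \eqref{eq:normal} holds for all $e\in\Etr$ if and only if $\Phi$ itself elicits $\Phi^\top w$ across $\Eall$.
\end{proposition}

The vectors $\rho_e=S_2\,\EE[Z_2^e\epsilon^e]$ always lie in the range of $S_2$.
Almost every $m$-tuple in that range satisfies the extra hypothesis, since it only asks that a matrix have full rank.

\begin{proposition}\label{prop:sharp}
Let $1\le r<d$ and $m=d-r+1$.
Fix $\beta\neq0$ and any vectors $\rho_e$ orthogonal to $\beta$, as they always are in the model.
For a nonempty open set of positive definite tuples $(\Sigma_e)$, the training equations \eqref{eq:error} have a solution with $\mathrm{rank}\,\Phi=r$ and $x=\Phi^\top w-\beta\neq0$.
\end{proposition}

Lower bounds in the same spirit, for Gaussian classification models, appear in \cite{rosenfeld,chen}.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Let $k=d-r$.

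\paragraph{Part (a).}
We argue as in \cite{irm}.
By \eqref{eq:error}, the training vectors $\Sigma_ex-\rho_e$ lie in $\mathrm{Ker}(\Phi)$, which has dimension $k$.
Assumption~\ref{a:lgp} then gives $x=0$, that is, $\Phi^\top w=\beta$.
In every environment $\beta^\top X^e=\gamma\cdot Z_1^e=\EE[Y^e\mid\tilde SX^e]$, so $\tilde S$ elicits this predictor across $\Eall$.
Conversely, if $\Phi$ elicits $\Phi^\top w$, then $w$ is in particular an optimal linear classifier, which is \eqref{eq:normal}.

\paragraph{Parts (b) and (c).}
If the conclusion fails for $(\Sigma_e)$, then \eqref{eq:error} holds on $\Etr$ for some $x\neq0$ and some $\Phi$ of rank $r$.
In (b), take $x$ violating Assumption~\ref{a:lgp} and $\Phi$ whose kernel contains the vectors $\Sigma_ex-\rho_e$.
In (c), take a solution with $x=\Phi^\top w-\beta\neq0$.

\emph{Reduce.}
After reordering the coordinates, $\Phi$ has the same row space and kernel as $[\,I_r\;\;A\,]$ for some $A\in\RR^{r\times k}$.
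Hence there are $u_e\in\RR^k$ with
\[
\Sigma_ex=y_e,\qquad\text{where } y_e:=\rho_e+(-Au_e,\,u_e).
\]
In (b), we specify $x$ by its $p=d$ coordinates.
In (c), $x+\beta$ lies in the row space, so $x=(z,A^\top z)-\beta$, and we specify $x$ by the $p=r$ coordinates of $z$.

\emph{Solve.}
Choose $j$ with $x_j\neq0$.
Row $i$ of $\Sigma_ex=y_e$ reads
\begin{equation}\label{eq:solve}
(\Sigma_e)_{ij}=\frac1{x_j}\Big((y_e)_i-\sum_{l\neq j}(\Sigma_e)_{il}\,x_l\Big).
\end{equation}
For $i\neq j$, this gives $(\Sigma_e)_{ij}=(\Sigma_e)_{ji}$ in terms of entries outside row and column $j$.
Taking $i=j$ then gives $(\Sigma_e)_{jj}$.

\emph{Count.}
The tuple $(\Sigma_e)$ has $N=md(d+1)/2$ free entries.
By \eqref{eq:solve}, $md$ of them are smooth functions of the others, of $A$, of the $u_e$, and of the $p$ numbers specifying $x$, on the open set where $x_j\ne0$.
So the tuple lies in the image of a smooth map of
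\[
n=(N-md)+rk+mk+p=N-r\Big(m-k-\frac pr\Big)
\]
variables.
In both parts the hypothesis is $m>k+p/r$, which says that $n<N$.
As $\beta$ and the $\rho_e$ are fixed, the map depends only on $j$ and the ordering of the coordinates.
Thus finitely many such images cover all the failures.

Finally, the image of a smooth map from an open subset of $\RR^n$ into $\RR^N$ has measure zero when $n<N$.
Indeed, the domain is a countable union of closed cubes, on each of which the map is Lipschitz.
Cutting one cube into $L^n$ equal cubes covers its image by $L^n$ balls of radius $O(1/L)$, of total volume $O(L^{n-N})\to0$.
\qed

\subsection{Proof of Proposition~\ref{prop:rep}}

One direction is in Theorem~\ref{thm:main}.
For the other, suppose that \eqref{eq:normal} holds on $\Etr$.
Then $x=0$, and \eqref{eq:error} puts every training $\rho_e$ in $\mathrm{Ker}(\Phi)$.
Therefore $\min(m,\mathrm{rank}\,S_2)\le d-r<m$, and the minimum equals $\mathrm{rank}\,S_2$.
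So the training $\rho_e$ span the range of $S_2$, and $\Phi S_2=0$.
In every $e\in\Eall$, the representation $\Phi X^e=\Phi S_1Z_1^e$ is then independent of $\epsilon^e$.
Since $Y^e=w^\top\Phi X^e+\epsilon^e$, we obtain $\EE[Y^e\mid\Phi X^e]=w^\top\Phi X^e$.
Thus $w$ is optimal among all classifiers, linear or not.
\qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

We construct one wrong solution, and show that it survives perturbation.
Number the environments $0,\dots,k$, where $k=d-r\geq1$, and choose orthonormal coordinates in which $\beta\in\{0\}\times\RR^k$.
Pick a basis $b_1,\dots,b_k$ of $\RR^k$ with $\beta^\top(0,b_e)>0$, and let $b_0=b_1$.
The vectors $y_e=(0,b_e)-\rho_e$ satisfy $\beta^\top y_e>0$, so
\[
\Sigma_e=\frac{y_ey_e^\top}{\beta^\top y_e}+I-\frac{\beta\beta^\top}{\|\beta\|^2}
\]
is positive definite, and $\Sigma_e\beta+\rho_e=(0,b_e)$.
Let $C_e$ be its upper left $r\times r$ block.
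Add a large multiple of $I_r$ to $C_0$.
This preserves both properties, and makes $C_0-C_1$ invertible.

For $\Phi=[\,I_r\;\;A\,]$ and $w\in\RR^r$, the system
\[
\Phi(\Sigma_e\Phi^\top w-\Sigma_e\beta-\rho_e)=0,\qquad e=0,\dots,k,
\]
has $r(k+1)$ equations in the $r(k+1)$ unknowns $(A,w)$.
It is solved by $(0,0)$, where its derivative is $(\dot A,\dot w)\mapsto(C_e\dot w-\dot Ab_e)_e$.
If this vanishes, comparing $e=0$ with $e=1$ gives $\dot w=0$, and then $\dot A=0$ because $b_1,\dots,b_k$ is a basis.
By the implicit function theorem, all nearby tuples of covariances admit a solution near $(0,0)$.
Its predictor $\Phi^\top w$ is near $0$, and so differs from $\beta$.
Padding $\Phi$ and $w$ with zeros makes $\Phi$ square.
\qed

\end{document}
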